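# Robust Subset Selection by Interval Packing: A Short Proof for Greedy and Evolutionary Pareto Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust subset selection asks for at most $k$ items that maximize the worst of several monotone objective functions. Bian, Zhou and Qian proved that the greedy algorithm has approximation ratio $1-e^{-\beta\gamma}$, with $\beta$ a correlation ratio and $\gamma$ a submodularity ratio, and gave a parallel guarantee for their evolutionary algorithm EPORSS. This paper derives both theorems, with unchanged parameters and running time, from one short argument. At each step we inspect only the objective that is worst *after* a suitable item is inserted. This gives $k$ non-overlapping intervals below the final value, and one integral gives the ratio. No progress lemma for the worst-case objective and no recurrence is needed. We also correct and reprove their bound on the correlation ratio for influence maximization.

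## 1 Introduction

Many tasks, from placing sensors to seeding a social network, amount to choosing $k$ out of $n$ items to maximize a monotone set function. The greedy algorithm achieves the ratio $1-1/e$ if the function is submodular [Nemhauser et al., 1978], and $1-e^{-\gamma}$ if it has submodularity ratio $\gamma$ [Das and Kempe, 2011].

When the objective is only known to be one of $f_1,\ldots,f_m$, it is natural to maximize $F=\min_i f_i$. Krause et al. [2008] showed that this problem is inapproximable unless P = NP, even for submodular objectives. Hou and Clark [2021] obtained guarantees for submodular objectives whose marginal gains are correlated. Bian et al. [2022] treated general monotone objectives. Their main theorem gives the greedy algorithm the ratio $1-e^{-\beta\gamma}$, and a companion theorem gives EPORSS a ratio of the same form.

Their proof, the only one we know for these theorems, has three layers. It quotes a progress lemma for a single objective from Qian et al. [2016]. It applies this to all $m$ objectives and combines the results into a progress lemma for $F$. It then solves a recurrence for the gap to the optimum, once for the greedy algorithm and again within the analysis of EPORSS. Such recurrences remain the standard tool for greedy guarantees; see Neagu et al. [2026] for a recent unified treatment with one objective.

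We replace the middle layer by an observation. Take an item that is good for all objectives, and an objective that is worst after its insertion. The interval that this objective crosses lies inside the interval that $F$ crosses in the greedy step. The intervals of different steps therefore cannot overlap, even when they come from different objectives. They can be added up under a single integral, which takes the place of both recurrences.

The other ingredients are classical. Bounding the gap by the marginal gains of optimal items is due to Nemhauser et al. [1978] and Das and Kempe [2011]. It also underlies the quoted single-objective lemma, and we carry it out in Eq. (5). Bounding a sum of relative gains by a logarithm is familiar from greedy covering [Chvátal, 1979; Wolsey, 1982]. The idea that Pareto optimization imitates greedy steps, with the associated waiting-time estimate, comes from Friedrich and Neumann [2015] and Qian et al. [2015]. Our count of successful mutations is close to that of Crawford [2019]. Our contribution is the choice of intervals, and the resulting common proof for the two algorithms.

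## 2 Preliminaries

Let $V$ be a set of $n$ items and let $1\le k\le n$. The objectives $f_1,\ldots,f_m:2^V\to\mathbb R$ are monotone, i.e., $f_i(X)\le f_i(Y)$ for $X\subseteq Y$, and satisfy $f_i(\emptyset)=0$. We write $X+v=X\cup\{v\}$ and $f(v\mid X)=f(X+v)-f(X)$.

**Definition 1 (Robust Subset Selection).** Maximize $F(X)=\min_i f_i(X)$ over all $X\subseteq V$ with $|X|\le k$.

We fix an optimal subset $O$ and put $\mathrm{OPT}=F(O)$.

**Definition 2 (Submodularity Ratio [Das and Kempe, 2011]).** For $X\subseteq V$,
$$\gamma_{X,k}(f)=\min_{L\subseteq X,\ |S|\le k,\ S\cap L=\emptyset}\ \frac{\sum_{v\in S}f(v\mid L)}{f(L\cup S)-f(L)}.$$

**Definition 3 (Correlation Ratio [Bian et al., 2022]).** For $X\subsetneq V$,
$$\beta_X=\max_{u\notin X}\ \min_{i}\ \frac{f_i(u\mid X)}{\max_{v\notin X}f_i(v\mid X)}.$$
We call a maximizer $u$ a *common item* at $X$.

Enlarging $X$ cannot increase $\gamma_{X,k}(f)$, since the minimum then has more terms. For every objective $f$ and common item $u$ at $X$, clearing denominators gives
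$$\gamma_{X,k}(f)\,\big(f(X\cup O)-f(X)\big)\le\sum_{v\in O\setminus X}f(v\mid X),\tag{1}$$
$$\beta_X\, f(v\mid X)\le f(u\mid X)\qquad\text{for all }v\notin X.\tag{2}$$
We read $0/0$ as $1$. Any other nonnegative convention also works, because a zero denominator makes the corresponding left side zero.

## 3 The Greedy Algorithm

The greedy algorithm starts with $X_0=\emptyset$. For $j=0,\ldots,k-1$, it chooses $v\notin X_j$ maximizing $F(X_j+v)$, with ties broken arbitrarily, and sets $X_{j+1}=X_j+v$. Put
$$\beta=\min_{0\le j<k}\beta_{X_j},\qquad \gamma=\min_i\gamma_{X_{k-1},k}(f_i).$$

**Theorem 1** ([Bian et al., 2022, Theorem 1]). *The greedy output $X_k$ has $k$ items and satisfies*
$$F(X_k)\ge(1-e^{-\beta\gamma})\cdot\mathrm{OPT}.$$

For $m=1$ this is the bound of Das and Kempe. Our argument never uses that the sets $X_j$ are nested, so we state it in a form that will also cover EPORSS.

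**Definition 4 (Greedy Sequence).** Subsets $Y_0,\ldots,Y_k$ with $|Y_j|\le j$ form a *greedy sequence* if
$$F(Y_{j+1})\ge F(Y_j+v)\qquad\text{for all }j<k\text{ and }v\notin Y_j.\tag{3}$$

The idea behind Lemma 1 is to place $k$ non-overlapping rectangles, one per step, under the curve $1/(\mathrm{OPT}-t)$.

**Lemma 1.** *For a greedy sequence, let $\bar\beta=\min_{j<k}\beta_{Y_j}$ and $\bar\gamma=\min_{j<k}\min_i\gamma_{Y_j,k}(f_i)$. Then $F(Y_k)\ge(1-e^{-\bar\beta\bar\gamma})\cdot\mathrm{OPT}$.*

*Proof.* We may assume $F(Y_k)<\mathrm{OPT}$. For each $j<k$, take a common item $u$ at $Y_j$ and an objective $f$ with $f(Y_j+u)=F(Y_j+u)$. Put $a_j=f(Y_j)$ and $b_j=f(Y_j+u)$. By $F\le f$, monotonicity and Eq. (3),
$$F(Y_j)\le a_j\le b_j\le F(Y_{j+1}).\tag{4}$$
Thus the intervals $[a_j,b_j)$ are disjoint and lie in $[0,F(Y_k)]$.

Since $f(Y_j\cup O)\ge f(O)\ge\mathrm{OPT}$ and $|O|\le k$, Eqs. (1) and (2) give
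$$\bar\beta\bar\gamma\,(\mathrm{OPT}-a_j)\le\sum_{v\in O\setminus Y_j}\bar\beta\, f(v\mid Y_j)\le k\,f(u\mid Y_j)=k\,(b_j-a_j).\tag{5}$$
Divide by $k(\mathrm{OPT}-a_j)>0$ and sum over $j$. As $1/(\mathrm{OPT}-t)$ is positive and increasing on $[0,F(Y_k)]$,
$$\bar\beta\bar\gamma\le\sum_{j=0}^{k-1}\frac{b_j-a_j}{\mathrm{OPT}-a_j}\le\int_0^{F(Y_k)}\frac{dt}{\mathrm{OPT}-t}=\ln\frac{\mathrm{OPT}}{\mathrm{OPT}-F(Y_k)}.$$
Exponentiating proves the claim. ∎

*Proof of Theorem 1.* The sets $X_0,\ldots,X_k$ form a greedy sequence with $\bar\beta=\beta$. Also $\bar\gamma=\gamma$, because $X_j\subseteq X_{k-1}$ for $j<k$. Apply Lemma 1. ∎

## 4 The EPORSS Algorithm

EPORSS [Bian et al., 2022] keeps a population of subsets that trade value against size. Let $g(X)=F(X)$ if $|X|<2k$, and $g(X)=-\infty$ otherwise.

**Definition 5 (Domination).** Write $X\succeq Y$ if $g(X)\ge g(Y)$ and $|X|\le|Y|$. Write $X\succ Y$ if, in addition, at least one of these inequalities is strict.

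The population starts as $P=\{\emptyset\}$. One iteration consists of three steps.

1. Draw a uniformly random member of $P$.
2. Toggle each of the $n$ items in a copy of it independently with probability $1/n$, obtaining $Z$.
3. Unless some $W\in P$ has $W\succ Z$, delete every $W\in P$ with $Z\succeq W$ and insert $Z$.

When stopped, the algorithm outputs a member of size at most $k$ with the largest value of $F$. Put
$$\beta'=\min_{|X|\le k-1}\beta_X,\qquad\gamma'=\min_i\min_{|X|=k-1}\gamma_{X,k}(f_i).$$

**Theorem 2** ([Bian et al., 2022, Theorem 2]). *The expected number of iterations until EPORSS holds a subset $X$ with $|X|\le k$ and $F(X)\ge(1-e^{-\beta'\gamma'})\cdot\mathrm{OPT}$ is at most $2ek^2n$.*

By Lemma 1, it suffices to wait until a greedy sequence has appeared. The waiting argument involves neither $\mathrm{OPT}$ nor the two ratios.

*Proof.* The empty set stays in $P$ and keeps out every set of size at least $2k$. Sets of equal size are comparable, so $P$ holds at most one of each size. Hence $|P|\le2k$.

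Divide the run into phases $j=0,\ldots,k-1$. At each iteration of phase $j$, let $Y$ maximize $F$ among the current members of size at most $j$, and let $v\notin Y$ maximize $F(Y+v)$, with ties broken by a fixed rule. If the iteration draws $Y$ and toggles only $v$, end the phase and record $Y_j=Y$ and $Z_j=Y+v$. Whatever the past, this has probability at least
$$\frac1{2k}\cdot\frac1n\Big(1-\frac1n\Big)^{n-1}\ge\frac1{2ekn}.$$
The $k$ phases therefore take at most $2ek^2n$ iterations in expectation. Let $Y_k$ be the output at any time after they end.

A set is rejected or deleted only in favor of a set at least as good under the transitive relation $\succeq$. So after phase $j$, the population always contains a set of size at most $j+1$ and value at least $F(Z_j)$. Hence $F(Y_{j+1})\ge F(Z_j)$, which is Eq. (3). Each $Y_j$ with $j<k$ is contained in a set of size $k-1$, so $\bar\beta\ge\beta'$ and $\bar\gamma\ge\gamma'$. Apply Lemma 1. ∎

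## 5 Analysis of the Correlation Ratio

Bian et al. [2022] illustrate their guarantees by bounding $\beta_X$ for robust influence maximization. That bound needs an extra hypothesis, which does not affect Theorems 1 and 2.

Let $\theta^1,\ldots,\theta^m$ be vectors of edge probabilities on a directed graph with node set $V$, and put $\delta_{\max}=\max_{i,l}\|\theta^i-\theta^l\|_1$. Keep each edge independently with the probability given by $\theta^i$, and let $\sigma_i(X)$ be the expected number of nodes reachable from $X$. This is the influence spread in the independent cascade model [Kempe et al., 2003]. The objectives are $\sigma_1,\ldots,\sigma_m$.

Theorem 3 of Bian et al. [2022] asserts that $\beta_{X_j}\ge1-2en\delta_{\max}$ for all $j<k$. For a counterexample, take $k=2$, nodes $s,x,y$, edges $(s,x)$ and $(s,y)$, and vectors $\theta^1=(1,0.99)$ and $\theta^2=(0.99,1)$. Then $X_1=\{s\}$. At this set, the gains of $x$ for the two objectives are $(0,0.01)$, and those of $y$ are $(0.01,0)$. Thus $\beta_{X_1}=0$, while $1-2en\delta_{\max}=1-0.12e>0$.

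Their proof assumes along the way that each spread is below $(1-1/e)n$. With this as a hypothesis the bound holds. We follow their comparison of best items, but replace their edge-by-edge calculation with a standard coupling, used for example by Zhang et al. [2021].

**Theorem 3.** *If $\sigma_i(X)\le(1-1/e)n$ for all $i$, then $\beta_X\ge1-2en\delta_{\max}$.*

*Proof.* Generate all $m$ random graphs by comparing the edge probabilities with the same independent uniform numbers in $[0,1]$, one per edge. By the union bound, any two of the graphs differ with probability at most $\delta_{\max}$. A marginal gain is the expectation of a count in $[0,n]$, so $|\sigma_i(v\mid X)-\sigma_1(v\mid X)|\le n\delta_{\max}$ for all $v$. If $v^i\notin X$ maximizes $\sigma_i(\cdot\mid X)$, then
$$\sigma_i(v^1\mid X)\ge\sigma_1(v^1\mid X)-n\delta_{\max}\ge\sigma_1(v^i\mid X)-n\delta_{\max}\ge\sigma_i(v^i\mid X)-2n\delta_{\max}.$$
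Under $\theta^i$, at least $n/e$ nodes are unreached in expectation, so some node is unreached with probability at least $1/e$. Adding that node gains at least $1/e$, whence $\sigma_i(v^i\mid X)\ge1/e$. Divide the displayed inequality by $\sigma_i(v^i\mid X)$ and take $u=v^1$ in Definition 3. ∎

## 6 Conclusion

Choosing the worst objective after a common item is inserted turns the $k$ greedy steps into $k$ disjoint intervals, and the ratio $1-e^{-\beta\gamma}$ then follows from one integral. Because the subsets need not be nested, the same argument covers EPORSS, whose analysis reduces to waiting for $k$ successful mutations. It would be interesting to see whether this choice of intervals also simplifies robust selection under general cost constraints.

## References

- [Bian et al., 2022] C. Bian, Y. Zhou, and C. Qian. Robust subset selection by greedy and evolutionary Pareto optimization. In *IJCAI*, 2022. arXiv:2205.01415.
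- [Chvátal, 1979] V. Chvátal. A greedy heuristic for the set-covering problem. *Mathematics of Operations Research*, 4(3):233–235, 1979.
- [Crawford, 2019] V. G. Crawford. Faster guarantees of evolutionary algorithms for maximization of monotone submodular functions. arXiv:1908.01230, 2019.
- [Das and Kempe, 2011] A. Das and D. Kempe. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. In *ICML*, pages 1057–1064, 2011.
- [Friedrich and Neumann, 2015] T. Friedrich and F. Neumann. Maximizing submodular functions under matroid constraints by evolutionary algorithms. *Evolutionary Computation*, 23(4):543–558, 2015.
- [Hou and Clark, 2021] Q. Hou and A. Clark. Robust maximization of correlated submodular functions under cardinality and matroid constraints. *IEEE Transactions on Automatic Control*, 66(12):6148–6155, 2021.
- [Kempe et al., 2003] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. In *KDD*, pages 137–146, 2003.
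- [Krause et al., 2008] A. Krause, H. B. McMahan, C. Guestrin, and A. Gupta. Robust submodular observation selection. *Journal of Machine Learning Research*, 9:2761–2801, 2008.
- [Neagu et al., 2026] R.-M. Neagu, S. Pemmaraju, and B. Adhikari. Unified weakly modular function guarantees. arXiv:2612.22912, 2026.
- [Nemhauser et al., 1978] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions – I. *Mathematical Programming*, 14:265–294, 1978.
- [Qian et al., 2015] C. Qian, Y. Yu, and Z.-H. Zhou. Subset selection by Pareto optimization. In *NIPS*, 2015.
- [Qian et al., 2016] C. Qian, J.-C. Shi, Y. Yu, K. Tang, and Z.-H. Zhou. Parallel Pareto optimization for subset selection. In *IJCAI*, 2016.
- [Wolsey, 1982] L. A. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, 2(4):385–393, 1982.
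- [Zhang et al., 2021] Z. Zhang, W. Chen, X. Sun, and J. Zhang. Online influence maximization under the independent cascade model with node-level feedback. arXiv:2109.06077, 2021.
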